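\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm,booktabs,natbib,stmaryrd}
\usepackage[total={6.2in,8.75in]}{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\tp}{^{\mathsf T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{A Parity Law for the Solutions of\\ Tensor Generalized Estimating Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tensor generalized estimating equations (GEE) regress a longitudinal outcome on an image through a low rank coefficient array. The working rank is usually below the rank of the signal, and the estimating function need not be a gradient, so the standard arguments do not show that a solution exists. We ask when one does. For $p\times q$ images with $p\le q$ and working rank $R<p$, the answer is decided by parity. Under the usual boundary condition, and for almost all images, the number of solutions of rank $R$ is at least the Euler characteristic of the Grassmannian of $R$-planes in $\R^p$, which is positive exactly when $R(p-R)$ is even. For every nonlinear link and every nondiagonal working correlation, this bound is attained in a model with a correctly specified mean. For even $p$ we also give an explicit open set of Poisson models with Gaussian images in which, with probability tending to one, there is no solution of odd rank in the entire parameter space, and the alternating algorithm cannot converge at any odd working rank. Parity also governs small working ranks for arrays of higher order.
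\end{abstract}

\section{Introduction}

Longitudinal imaging studies record an image and a clinical outcome for each subject at several visits. A regression of the outcome on the image must cope with the size of the image and with the dependence among visits. \citet{Zhang2014,Zhang2019} proposed tensor generalized estimating equations (GEE) for this purpose. They combine the working correlation of \citet{LiangZeger1986} with the low rank CANDECOMP/PARAFAC (CP) coefficient of \citet{ZhouLiZhu2013}. The same combination has since been used for multilayer networks \citep{Wang2026}.

The tensor GEE estimator is defined as a solution of a system of equations. The theory of \citet{Zhang2014} takes the true rank as known and looks for a solution near the true coefficient. The method, however, is intended as a low rank approximation to signals of high rank, and its information criterion requires a fit at every candidate rank. When the working rank is too small, there is no true value near which to look. For an estimator that maximizes a criterion, existence would follow from compactness. But for binary or count outcomes with a nondiagonal working correlation, the estimating function is in general not a gradient \citep[Chapter 9]{McCullaghNelder1989}. This raises a question that appears not to have been asked: \emph{for which image sizes and working ranks is tensor GEE sure to have a solution?}

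Several neighboring problems have been studied. \citet{Small2000} reviewed multiple roots of estimating equations, and \citet{Crowder1995} showed that the moment equation for a working correlation parameter can be unsolvable. Best low rank approximations of arrays of order three or more may fail to exist \citep{deSilvaLim2008}, and so may least squares tensor regression estimates \citep{ZhouWongHe2020}. That failure occurs because the set of low rank arrays is not closed, and it does not arise for matrices. Indeed, the squared distance from a generic $p\times q$ matrix has $\binom pR$ critical points of rank $R$, whose indices are tied to the cells of a Grassmannian \citep{HelmkeShayman1995}. The closest precedent we know is in numerical analysis. \citet[Example 2.1]{Cances2013} constructed a periodic convection--diffusion problem, with arbitrarily weak convection, whose rank one Galerkin equations have only the zero solution. Our negative examples share with theirs a continuous symmetry combined with a skew term.

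In this article we answer the question for matrix covariates, by finding the smallest possible number of solutions for every image size, working rank, link and working correlation. For a linear link or working independence it is $\binom pR$. In every other case it is
\begin{equation}\label{eq:chi}
\chi(p,R)=
\begin{cases}
0, & p \text{ even and } R \text{ odd},\\[2pt]
\dbinom{\lfloor p/2\rfloor}{\lfloor R/2\rfloor}, & \text{otherwise}.
\end{cases}
\end{equation}
Thus a logistic tensor GEE with $64\times64$ images, under the conditions below, has at least $32$ solutions of rank two, but may have none of rank one or three. With $65\times65$ images it has solutions at all of these ranks.

The work has three parts. First, we prove the lower bound, which needs no objective function and no closeness of the signal to a low rank matrix. Second, we show that it is attained at all ranks simultaneously. Here the skew term cannot simply be prescribed, as it can for a differential operator, because the expected GEE Jacobian is symmetric at the truth. It has to be produced by the variance function acting on the part of the signal that the low rank fit leaves out. Third, we solve a Poisson model in closed form, which gives nonexistence in the whole parameter space and extends to arrays of higher order.

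Section~\ref{sec:tgee} sets up the equations and the notion of a root. Section~\ref{sec:theory} states the results, and Section~\ref{sec:discussion} discusses their consequences and limits. All proofs are in the appendix.

\section{Tensor Generalized Estimating Equations}\label{sec:tgee}

\subsection{Notations and Preliminaries}

Subject $i=1,\dots,n$ has a response $Y_{ij}$ and an image $X_{ij}\in\R^{p_1\times\cdots\times p_D}$ at visits $j=1,\dots,m$, where $m\ge2$ and all $p_d\ge2$. As in the theory of \citet{Zhang2014}, we leave out additional vector covariates. We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the Frobenius inner product and norm. For matrices $B_d\in\R^{p_d\times R}$ with columns $\beta_d^{(r)}$, put $\llbracket B_1,\dots,B_D\rrbracket=\sum_{r=1}^R\beta_1^{(r)}\circ\cdots\circ\beta_D^{(r)}$. The rank of an array is the least number of terms in such a sum.

Let $\mu$ be the mean function of the canonical link, let $\sigma=\sqrt{\mu'}$, and let $W$ be the inverse of a positive definite working correlation matrix. With $\theta_{ij}=\ip{B}{X_{ij}}$, the unconstrained estimating function is the array
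\begin{equation}\label{eq:S}
S_n(B)=\frac1n\sum_{i=1}^n\sum_{j,k=1}^m W_{jk}\,\sigma(\theta_{ij})\,
\frac{Y_{ik}-\mu(\theta_{ik})}{\sigma(\theta_{ik})}\,X_{ij}.
\end{equation}
The tensor GEE of working rank $R$ is
\begin{equation}\label{eq:tgee}
\ip{S_n(B)}{\partial B/\partial\beta}=0\ \text{ for every entry $\beta$ of $B_1,\dots,B_D$},
\qquad B=\llbracket B_1,\dots,B_D\rrbracket .
\end{equation}
We call $B$ a \emph{root} if it comes from a solution of \eqref{eq:tgee}. We call the pair $(\mu,W)$ \emph{conservative} if $\mu$ is affine or $W$ is diagonal. In these two cases $S_n$ is the gradient of a quadratic function or of a weighted independence log-likelihood, respectively.

Given skew-symmetric matrices $\Omega_d\in\R^{p_d\times p_d}$, define a linear operator $\K$ on arrays by
\[
\K(u_1\circ\cdots\circ u_D)=\sum_{d=1}^D u_1\circ\cdots\circ\Omega_du_d\circ\cdots\circ u_D .
\]
It is skew-adjoint, and $e^{t\K}$ rotates mode $d$ by $e^{t\Omega_d}$. For matrices, $\K B=\Omega_1B-B\Omega_2$. The arrays $B$ and $\K B$ are the derivatives of $B$ under a scaling and a rotation of its factors. Hence every root, of any working rank, satisfies
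\begin{equation}\label{eq:two}
\ip{S_n(B)}{B}=0,\qquad \ip{S_n(B)}{\K B}=0 .
\end{equation}

\subsection{Proper Roots}

For $D=2$ write $p=p_1\le q=p_2$, and let $1\le R<p$. Equations \eqref{eq:tgee} read $S_n(B)B_2=0$ and $S_n(B)\tp B_1=0$, with $B=B_1B_2\tp$. They are always solved by $B_1=0$ and $B_2=0$, and any solution can be carried to a larger working rank by appending zero columns. To set such solutions aside, we call $B$ a \emph{proper root of working rank $R$} if
\begin{equation}\label{eq:proper}
S_n(B)B\tp=0,\qquad B\tp S_n(B)=0,\qquad \rank B\le R\le p-\rank S_n(B).
\end{equation}
Every proper root is a root, and every root of rank exactly $R$ is proper. Moreover \eqref{eq:proper} is a closed condition on the pair $(B,S_n(B))$. We use the same terms when $S_n$ is replaced by another smooth map.

\subsection{Estimation}\label{sec:alg}

The algorithm of \citet{Zhang2014} solves the equations for one factor at a time. For matrices, the fit after an update of $B_1$ satisfies the first condition in \eqref{eq:proper}. The update of $B_2$ is determined only if $B_1$ has full column rank, and in that case the resulting fit satisfies the remaining conditions. So if the updates are well defined and the fits recorded after each update converge, their limit is a proper root. When there is no proper root, the algorithm does not converge from any starting value.

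\section{Theory}\label{sec:theory}

We use the following conditions.
\begin{enumerate}
\item[(A1)] The function $\mu:\R\to\R$ is real analytic, and $\mu'>0$.
\item[(A2)] For a given $M>0$, $\ip{S_n(B)}{B}<0$ whenever $\|B\|=M$ and $\rank B\le R$.
\item[(A3)] The subjects are independent and identically distributed, $\E|Y_{ij}|<\infty$, and $\E(Y_{ij}\mid X_{i1},\dots,X_{im})=\mu(\ip{B_0}{X_{ij}})$.
\end{enumerate}
Condition (A1) covers the normal, binomial and Poisson families. Condition (A3) says that the mean model is correct, with no restriction on the rank of $B_0$. Condition (A2) is the inward boundary condition by which roots of GEE are usually shown to exist \citep{OrtegaRheinboldt2000,Wang2011}, here imposed on a large sphere about the origin. Something of this kind is needed, since even logistic regression has no solution for separated data. The next lemma verifies it in one class of models. In all asymptotic statements, $n\to\infty$ with the dimensions fixed.

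\begin{lemma}\label{lem:inward}
Suppose (A3) holds with $\mu=\exp$, the images $(X_{i1},\dots,X_{im})$ are centered Gaussian with nonsingular joint covariance, and each $Y_{ij}$ is Poisson given the images. For every compact set $\mathcal W$ of positive definite matrices there is an $M$ such that, with probability tending to one, $\ip{S_n(B)}{B}<0$ for all $\|B\|\ge M$ and $W\in\mathcal W$. One value of $M$ serves for all coefficients and covariances in a neighborhood of the given ones.
\end{lemma}

\subsection{The Number of Roots for Matrix Covariates}

Put $\nu(p,R)=\binom pR$ if $(\mu,W)$ is conservative, and $\nu(p,R)=\chi(p,R)$ otherwise. Let $p_e=R(p+q-R)$ be the effective number of parameters.

\begin{theorem}\label{thm:lower}
Let $D=2$ and $1\le R<p\le q$, and assume (A1).
\begin{enumerate}
\item[(a)] If $R(p-R)$ is even or $(\mu,W)$ is conservative, then every data set satisfying (A2) has a proper root with $\|B\|<M$.
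\item[(b)] Fix $W$, a sample size $n>p_e$, and responses not all equal to $\mu(0)$. For Lebesgue almost all images, if (A2) holds, then the proper roots with $\|B\|\le M$ are finite in number, all have rank $R$, and there are at least $\nu(p,R)$ of them.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:lower} uses no model for the data, and in part (a) the matrix $W$ may be estimated. Part (b) holds almost surely if, for instance, the responses are discrete and the images have a joint density. The next theorem shows that the bound cannot be improved for any link or working correlation.

\begin{theorem}\label{thm:sharp}
Let $D=2$ and assume (A1). Fix $W$ and a matrix $B_0$ of rank $p$. For every sufficiently large $M$ there is a law for the images, with a density and bounded support, having the following property. Let the responses satisfy (A3), and compute $S_n$ with $W$ or with any estimate converging to $W$ in probability. Then, with probability tending to one:
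\begin{enumerate}
\item[(a)] Condition (A2) holds for every $R$, and $-S_n$ is strongly monotone on $\{\|B\|\le M\}$. The equation $S_n(B)=0$ has a unique solution in this ball, which is consistent for $B_0$.
\item[(b)] For every $R=1,\dots,p-1$, the ball contains exactly $\nu(p,R)$ proper roots of working rank $R$.
\end{enumerate}
\end{theorem}

So outside the conservative cases, a proper root is guaranteed if and only if $R(p-R)$ is even. Table~\ref{tab:count} gives some values. By part (a), the ordinary GEE is well behaved in these models, and the failure comes from the rank constraint alone. Since (A3) restricts only the conditional means, the conclusion does not depend on whether the working correlation is the true one.

\begin{table}[t]
\caption{Smallest number of roots of rank $R$ under the conditions of Theorem~\ref{thm:lower}(b).}\label{tab:count}
\begin{center}
\begin{tabular}{llrrrr}
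\toprule
Image & Equations & $R=1$ & $R=2$ & $R=3$ & $R=4$\\
\midrule
$64\times64$ & conservative & 64 & 2016 & 41664 & 635376\\
$64\times64$ & not conservative & 0 & 32 & 0 & 496\\
$65\times65$ & not conservative & 1 & 32 & 32 & 496\\
\bottomrule
\end{tabular}
\end{center}
\end{table}

The proof also locates the roots, and shows that a root guaranteed by parity need not be a useful estimate. For $B_0=\diag(10,1,1)$ and $R=2$, with any nonconservative pair, the design can be chosen so that the only proper root in the ball is arbitrarily close to $\diag(0,1,1)$.

\subsection{Nonexistence in the Whole Parameter Space}\label{sec:poisson}

Theorem~\ref{thm:sharp} concerns a ball, and its design comes from a perturbation argument. We now give an explicit model with no small parameters. Let $m=2$, and let $X_{i1}$ and $N_i$ be independent arrays of independent standard normal entries. The second image is a rotated copy of the first, plus noise:
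\begin{equation}\label{eq:model}
X_{i2}=e^{t\K}X_{i1}+\tau N_i,\qquad
Y_{ij}\mid X_{i1},X_{i2}\sim\mathrm{Poisson}\bigl(e^{\ip{B_0}{X_{ij}}}\bigr),\qquad \K B_0=0 .
\end{equation}
Here $\tau>0$ and $0<t\|\K\|_{\mathrm{op}}<\pi$. Subjects are independent and identically distributed, and the two counts of a subject may be dependent in any way. We fit the Poisson tensor GEE with working correlation $\alpha$ between the visits. Let $\mathcal A$ be any compact subset of $(-1,1)\setminus\{0\}$.

\begin{theorem}\label{thm:global}
Consider model \eqref{eq:model} with $D=2$, $p$ even, $\Omega_1$ invertible and $\rank B_0=p$. With probability tending to one, for all $\alpha\in\mathcal A$ and all odd $R<p$, there is no proper root of working rank $R$ in $\R^{p\times q}$. The same holds for all coefficients and centered Gaussian image laws whose parameters are sufficiently close to those of \eqref{eq:model}.
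\end{theorem}

For example, take $p=q=64$, $\Omega_1=\Omega_2=I_{32}\otimes\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$, and $B_0=C\otimes I_2$ with $C$ invertible. A diagonal line is one such signal. The rotation mixes neighboring rows and neighboring columns by an angle $t\in(0,\pi/2)$, which may be arbitrarily small. By Lemma~\ref{lem:inward} and Theorem~\ref{thm:lower}, in large samples the equations with $\alpha=0$ have at least $41664$ roots of rank three. With $\alpha=0.01$ they have none. Since the theorem is uniform over $\mathcal A$, it covers any estimate of $\alpha$ that stays in $\mathcal A$. Its last sentence shows that neither exact symmetry nor tied singular values are needed.

\subsection{Arrays of Higher Order}

For $D\ge3$ we have results at small working ranks. Suppose $p_1,\dots,p_k$ are even, with $k\ge2$, and identify $\R^{p_d}$ with $\mathbb C^{p_d/2}$ for $d\le k$. Define $\K$ by
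\begin{equation}\label{eq:freq}
\Omega_d=\mathrm i\quad(d<k),\qquad \Omega_k=-(k-1)\,\mathrm i,\qquad \Omega_d=0\quad(d>k),
\end{equation}
where $\mathrm i$ denotes multiplication by the imaginary unit.

\begin{theorem}\label{thm:tensor}
\begin{enumerate}
\item[(a)] Suppose all $p_d$ are odd, (A1) holds, and the responses are not all equal to $\mu(0)$. For almost all images, (A2) with $R=1$ implies that the tensor GEE of working rank one has a nonzero root.
\item[(b)] Suppose $k\ge2$ of the $p_d$ are even, and take $\K$ from \eqref{eq:freq}. For almost every $B_0\in\ker\K$, the following holds in model \eqref{eq:model} with probability tending to one. For all $\alpha\in\mathcal A$ and all $R<k$, every rank one term of every solution of \eqref{eq:tgee} is zero.
\end{enumerate}
\end{theorem}

For the $32\times32\times32$ format used by \citet{Zhang2014}, zero can therefore be the only root at working ranks one and two. For $33\times33\times33$ images, part (a) gives a nonzero root of rank one.

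\section{Discussions}\label{sec:discussion}

The choice of working correlation in GEE is normally a matter of efficiency. When the rank is truncated, it can decide whether the estimator exists. A failure of the alternating algorithm to converge then cannot be cured by better starting values, and an information criterion that compares ranks may have no proper fit to evaluate at any odd rank. The simulations of \citet{Zhang2014} use normal responses, so they are conservative and are not affected.

The obstruction can be removed by restoring an objective function. One may use working independence. One may also hold the working covariance matrices fixed at a pilot estimate, which makes the estimating function the gradient of a weighted least squares criterion. Lemma~\ref{lem:field} below then gives a proper root at every rank, provided the boundary condition holds.

Our negative results hold on open sets of models, but they do not say how often the failure occurs in imaging data. For $D\ge3$ the classification is incomplete. Theorem~\ref{thm:tensor} settles working rank one unless exactly one dimension is even, and it leaves open the working ranks $R\ge\max(2,k)$, where $k$ is the number of even dimensions.

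\section*{Appendix: Technical Proofs}

\noindent\textbf{Outline of the proofs}

\noindent
Lemma~\ref{lem:field} turns proper roots into the zeros of a vector field on a disc bundle over a Grassmannian. The underlying bundle is the desingularization of bounded rank matrices used in optimization by \citet{Khrulkov2018} and \citet{Rebjock2024}, taken along the shorter side of the matrix. Lemma~\ref{lem:generic} shows that the zeros are nondegenerate for almost all images. For the negative results we build models in which the two identities \eqref{eq:two} force $\K B=0$, which is impossible at the ranks in question. The calculations are in Lemmas~\ref{lem:twist} and \ref{lem:poisson}, and Lemma~\ref{lem:arrays} supplies the facts about higher order arrays. Under (A3) we write $S=\E S_n$ and drop the subject index.

We use the following classical results. Let $\mathcal E$ be a compact manifold with boundary, and let $V$ be a smooth vector field pointing strictly inward on the boundary.
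\begin{enumerate}
\item[(T1)] If the zeros are isolated, the indices of $-V$ sum to the Euler characteristic of $\mathcal E$. A nondegenerate zero has index $\pm1$ \citep{Milnor1965}.
\item[(T2)] If $V$ is a gradient with nondegenerate zeros, their number is at least the sum of the mod $2$ Betti numbers of $\mathcal E$ \citep{Morse1934}.
\item[(T3)] The mod $2$ Betti numbers of the Grassmannian of $R$-planes in $\R^p$ count its Schubert cells \citep{MS1974}, so their generating function is the Gaussian binomial coefficient. Its values at $1$ and $-1$ show that their sum is $\binom pR$ and that the Euler characteristic is \eqref{eq:chi}.
\item[(T4)] If a smooth family of maps is jointly transversal to a submanifold, then almost every member is transversal to it \citep{GP1974}. Such a member misses the submanifold if the codimension exceeds the dimension of the domain.
\end{enumerate}

\begin{proof}[Proof of Lemma~\ref{lem:inward}]
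By compactness of the unit sphere, it suffices to treat $B=rU$ with $\|U\|=1$ and $\|U-U_0\|\le\epsilon$, where $U_0$ is a fixed unit array and $\epsilon>0$ may depend on it. Let $j_0$ maximize $\Var\ip{X_j}{U_0}$, with maximum $s^2$. Since the joint covariance is nonsingular, $\Var\ip{(X_j\pm X_k)/2}{U_0}<s^2$ for $j\ne k$. Put $Z=\max_j\|X_j\|$ and
\[
F=\ip{X_{j_0}}{U_0}-\epsilon Z,\qquad
G=\max_{j\ne k,\,\pm}\tfrac12|\ip{X_j\pm X_k}{U_0}|+\epsilon Z .
\]
Then $\theta_{j_0}\ge rF$, and $|\theta_j\pm\theta_k|/2\le rG$ for $j\neq k$. We have $\Pr(\epsilon Z\ge\sqrt\epsilon\,z)\le Ce^{-cz^2/\epsilon}$. So for small $\epsilon$, Gaussian tail bounds give $0<s_2<s_1$ such that, for all large $z$,
\[
\Pr(F\ge z)\ge e^{-z^2/(2s_1^2)},\qquad \Pr(G\ge z)\le e^{-z^2/(2s_2^2)} .
\]
Fix $\kappa\in(1,s_1/s_2)$. The ratios $\pi_l=\Pr(G\ge l)/\Pr\{F\ge\kappa(l+1)\}$ are summable over integers $l\ge1$, and $\pi_l<1$ for all $l\ge l_0$, for some $l_0\ge1$.

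Let $n_l$ and $n_l'$ count the subjects with $G_i\ge l$ and with $F_i\ge\kappa(l+1)$. Given the set of subjects satisfying at least one of these inequalities, each member satisfies the first with probability at most $\pi_l$. If $n_l>n_l'$, more than half of the members do so. Markov's inequality gives $\Pr(n_l>n_l')\le2\pi_l$ for every $n$. For fixed $l\ge l_0$ this probability tends to zero by the law of large numbers. By dominated convergence, with probability tending to one, $n_l\le n_l'$ for all $l\ge l_0$.

On that event the order statistics satisfy $\kappa G_{(i)}\le F_{(i)}$ whenever $G_{(i)}\ge l_0$. Put $\Lambda(r)=n^{-1}\sum_ie^{rF_i}$. With probability tending to one, a fixed positive fraction of the $F_i$ exceed $\kappa l_0$. Hence, for all $r>0$,
\[
\Lambda(r)\ge ce^{\kappa l_0r},\qquad
n^{-1}\sum_ie^{\kappa rG_i}\le e^{\kappa l_0r}+\Lambda(r)\le C\Lambda(r).
\]
One subject contributes to $n\ip{S_n(B)}{B}$ the amount
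\[
\sum_jW_{jj}\theta_j(Y_j-e^{\theta_j})
+\sum_{j\ne k}W_{jk}\theta_j\{Y_ke^{(\theta_j-\theta_k)/2}-e^{(\theta_j+\theta_k)/2}\}.
\]
The variable $H=(1+Z)(1+\max_jY_j)$ has moments of all orders. Using $\theta e^\theta\ge e^\theta-1$, then H\"older's inequality and the law of large numbers, we get for all $r\ge1$ and $W\in\mathcal W$
\[
\ip{S_n(B)}{B}\le-c\Lambda(r)+\frac{Cr}{n}\sum_iH_ie^{rG_i}\le-c\Lambda(r)+C'r\Lambda(r)^{1/\kappa}.
\]
Since $\Lambda(r)\ge ce^{\kappa l_0r}$, this is negative for $r$ above a nonrandom constant. All the constants can be chosen locally uniformly in $B_0$ and the covariance.
\end{proof}

Let $\mathcal E_R$ be the set of pairs $(P,B)$ in which $P$ is a $p\times p$ orthogonal projection of rank $R$, $B\in\R^{p\times q}$, $PB=B$ and $\|B\|\le M$. It is a disc bundle over the Grassmannian, and so has the same homology. Its tangent vectors are
\[
(\dot P,\dot B)=(G+G\tp,\;GB+H),\qquad G=(I-P)GP,\quad H=PH .
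\]
We give it the metric $\|G\|^2+\|H\|^2$. For a smooth map $T:\R^{p\times q}\to\R^{p\times q}$, let $V_T$ be the vector field with components
\[
G=(I-P)\,T(B)B\tp,\qquad H=P\,T(B).
\]

\begin{lemma}\label{lem:field}
A matrix $B$ with $\|B\|\le M$ is a proper root of $T$ if and only if $V_T(P,B)=0$ for some $P$. If $T$ is a gradient, so is $V_T$. If $T$ satisfies (A2), then $V_T$ points strictly inward, and it has a zero whenever $R(p-R)$ is even or $T$ is a gradient.
\end{lemma}

\begin{proof}
The field vanishes exactly when $PT(B)=0$ and $T(B)B\tp=0$. Together with $PB=B$, these imply \eqref{eq:proper}. Conversely, under \eqref{eq:proper} there is an $R$-dimensional space that contains the columns of $B$ and is orthogonal to those of $T(B)$. Let $P$ project onto it.

For any tangent vector, $\ip{T}{GB+H}=\ip{(I-P)TB\tp}{G}+\ip{PT}{H}$. So if $T=\nabla f$, then $V_T$ is the gradient of $(P,B)\mapsto f(B)$. Since $PG=0$, the derivative of $\|B\|^2/2$ along $V_T$ is $\ip{B}{PT}=\ip{B}{T}$, which is negative on the boundary under (A2). If $R(p-R)$ is even, then $\chi(p,R)\neq0$, and (T1) and (T3) give a zero. If $T=\nabla f$, the maximum of $f$ on $\mathcal E_R$ is attained in the interior, at a zero.
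\end{proof}

\begin{lemma}\label{lem:generic}
In the setting of Theorem~\ref{thm:lower}(b), for almost all images, every proper root of $S_n$ has rank $R$ and every zero of $V_{S_n}$ is nondegenerate.
\end{lemma}

\begin{proof}
Let $X$ denote the collection of all images. Write $S_n(B)=n^{-1}\sum_{i,j}w_{ij}(\theta_i)X_{ij}$, where $\theta_i\in\R^m$ and the analytic map $w_i:\R^m\to\R^m$ is read from \eqref{eq:S}. It vanishes only where $\mu(\theta_{ij})=Y_{ij}$ for all $j$, and hence at no more than one point. Some $w_i(0)$ is nonzero, so $S_n(0)$ is a surjective linear function of $X$. It has rank $p$ for almost all $X$, and then $B=0$ is not a proper root.

Let $\mathcal U$ be the open set of pairs $(X,B)$ at which the derivative of $S_n(B)$ in $X$ is onto. Put $f_i(\theta)=\theta\tp w_i(\theta)$. Suppose $B\ne0$, and that $w_i(\theta_i)\ne0$ and $\nabla f_i(\theta_i)\ne0$ for some $i$. Moving $X_{ij}$ in a direction $\Delta\perp B$ changes $S_n(B)$ at rate $w_{ij}\Delta/n$, so the range of the derivative contains $B^\perp$. The component $\ip{S_n(B)}{B}=n^{-1}\sum_if_i(\theta_i)$ also has a nonzero derivative. Hence $(X,B)\in\mathcal U$.

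The function $f_i$ is not constant. Indeed $\nabla f_i(0)=w_i(0)$, and if this vanishes then $f_i(\theta)=-\mu'(0)\theta\tp W\theta+O(\|\theta\|^3)$. So $\|w_i\|^2\|\nabla f_i\|^2$ is a nonzero analytic function, and its zero set $\mathcal Z_i$ is covered by countably many smooth hypersurfaces. The product $\prod_i\mathcal Z_i$ is then covered by countably many submanifolds of codimension $n$. For $B\ne0$ the map $X\mapsto(\theta_1,\dots,\theta_n)$ is linear and onto. The matrices of a fixed rank $r\le R$ form a manifold of dimension at most $p_e<n$. By (T4), for almost all $X$, we have $(X,B)\in\mathcal U$ for every $B$ with $1\le\rank B\le R$. It is therefore enough to work on $\mathcal U$.

Let $1\le r<R$ and $s\le p-R$. Consider the pairs $(B,T)$ with $\rank B=r$, $\rank T=s$, $TB\tp=0$ and $B\tp T=0$. Given $B$, the matrix $T$ ranges over a copy of the $(p-r)\times(q-r)$ matrices of rank $s<p-r$. These pairs thus form a manifold of dimension less than $r(p+q-r)+(p-r)(q-r)=pq$, so of codimension greater than $pq$. The map $(X,B)\mapsto(B,S_n(B))$ is a submersion on $\mathcal U$. By (T4), for almost all $X$ there is no proper root of rank $r$.

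If $\rank B=R$, the linear map $T\mapsto((I-P)TB\tp,PT)$ is onto the tangent space. So over this part of $\mathcal U$ the family $V_{S_n}$ is transversal to the zero section. By (T4) its zeros are nondegenerate for almost all $X$.
\end{proof}

\begin{lemma}\label{lem:twist}
Assume (A1), (A3) and $\K B_0=0$. Let $\xi$ be uniform on a centered sphere in $\R^{p\times q}$, with identity covariance. Take $X_1=\epsilon\xi$, $X_2=\lambda B_0+\epsilon\K\xi$ and $X_j=0$ for $j>2$, with $\lambda$ fixed. Put $a=\lambda\|B_0\|^2$ and $b=\lambda\ip{B_0}{B}$. As $\epsilon\to0$, uniformly on bounded sets,
\[
\ip{S(B)}{\K B}=\epsilon^2\,W_{12}\,\|\K B\|^2\,\sigma(0)\,\{\mu(a)-\mu(b)\}\frac{\sigma'(b)}{\sigma(b)^2}+O(\epsilon^3).
\]
\end{lemma}

\begin{proof}
Let $\rho(x,y)=\{\mu(x)-\mu(y)\}/\sigma(y)$ and $\theta_k^0=\ip{B_0}{X_k}$. The left side equals $\sum_{j,k\le2}W_{jk}I_{jk}$, where $I_{jk}=\E\{\ip{X_j}{\K B}\sigma(\theta_j)\rho(\theta_k^0,\theta_k)\}$. Let $z_0,z_1,z_2,z_3$ be the inner products of $\xi$ with $B_0,B,\K B,\K^2B$. Then
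\begin{align*}
\theta_1^0&=\epsilon z_0,&\theta_1&=\epsilon z_1,&\ip{X_1}{\K B}&=\epsilon z_2,\\
\theta_2^0&=a,&\theta_2&=b-\epsilon z_2,&\ip{X_2}{\K B}&=-\epsilon z_3 .
\end{align*}
Put $\gamma=\|\K B\|^2$. Because $\K$ is skew, $\E z_2^2=\gamma$ and $\E z_1z_3=-\gamma$, while $z_0z_2$, $z_1z_2$, $z_0z_3$ and $z_2z_3$ have mean zero. Taylor expansion gives $I_{11}=O(\epsilon^3)$, $I_{22}=O(\epsilon^3)$, and
\[
I_{12}=-\epsilon^2\gamma\,\sigma(0)\,\partial_y\rho(a,b)+O(\epsilon^3),\qquad
I_{21}=-\epsilon^2\gamma\,\sigma(0)\sigma(b)+O(\epsilon^3).
\]
Now substitute $\partial_y\rho(a,b)=-\sigma(b)-\{\mu(a)-\mu(b)\}\sigma'(b)/\sigma(b)^2$.
\end{proof}

\begin{lemma}\label{lem:poisson}
Consider model \eqref{eq:model}, for any $D$, with $0<|\alpha|<1$. If $\ip{S(B)}{B}=\ip{S(B)}{\K B}=0$, then $\K B=0$, and $S(B)=aB_0-bB$ for some scalars $a\ne0$ and $b$.
\end{lemma}

\begin{proof}
Put $\theta_j^0=\ip{B_0}{X_j}$, $L=(\theta_1+\theta_2)/2$ and $L_{jk}=(\theta_j-\theta_k)/2+\theta_k^0$. Dropping the positive factor $(1-\alpha^2)^{-1}$, we have
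\begin{equation}\label{eq:Spois}
S(B)=\sum_j\E\{(e^{\theta_j^0}-e^{\theta_j})X_j\}-\alpha\sum_{j\ne k}\E\{(e^{L_{jk}}-e^{L})X_j\}.
\end{equation}
We evaluate each term by the identity $\E(Ue^{Z})=\Cov(U,Z)e^{\Var(Z)/2}$ for centered, jointly Gaussian $U$ and $Z$. Let $Q=e^{t\K}$, which is orthogonal, commutes with $\K$, and fixes $B_0$. The image $X_j$ has covariance $v_jI$, with $v_1=1$ and $v_2=1+\tau^2$, and $\Cov(\ip{A}{X_1},\ip{A'}{X_2})=\ip{QA}{A'}$. Write $\bar v=(v_1+v_2)/2$ and
\[
x=\|B\|^2,\quad x_0=\|B_0\|^2,\quad g=\ip{B}{B_0},\quad h=x_0-g,\quad c=\ip{QB}{B},\quad \omega=\ip{QB}{\K B}.
\]
Then $\Var L=u_+$ and $\Var L_{jk}=u_-+v_kh$, where
\[
u_+=(\bar vx+c)/2,\qquad u_-=(\bar vx-c)/2+g .
\]

\emph{Step 1: either $\K B=0$ or $h=0$.} The variable $\zeta_j=\ip{X_j}{\K B}$ is uncorrelated with $\theta_j$, $\theta_1^0$ and $\theta_2^0$. Also $\Cov(\zeta_2,\theta_1)=\omega=-\Cov(\zeta_1,\theta_2)$. Hence
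\[
\ip{S(B)}{\K B}=-\frac{\alpha\omega}{2}\,e^{u_-/2}\bigl(e^{v_2h/2}-e^{v_1h/2}\bigr).
\]
This vanishes only if $\omega=0$ or $h=0$. Decompose the space orthogonally into $\ker\K$ and planes on which $\K$ has eigenvalues $\pm\mathrm i\lambda$ with $\lambda>0$. Each plane contributes to $\omega$ the squared length of the component of $B$ in it, times $\lambda\sin(t\lambda)>0$. So $\omega=0$ implies $\K B=0$.

\emph{Step 2: if $h=0$, then $B=B_0$.} Here $x-x_0=\|B-B_0\|^2\ge0$. Put $\psi(u)=ue^{u/2}$ and $\Delta(v)=\psi(vx)-\psi(vx_0)$. Since $\sum_{j\ne k}\Cov(\theta_j,L_{jk})=2u_-$ and $\sum_j\Cov(\theta_j,L)=2u_+$, we obtain
\[
\ip{S(B)}{B}=-\Delta(v_1)-\Delta(v_2)+2\alpha\{\psi(u_+)-\psi(u_-)\}.
\]
Now $u_\pm=\{\bar vx+x_0\pm(c-x_0)\}/2$, and $|c-x_0|=|\ip{Q(B-B_0)}{B-B_0}|\le x-x_0$. So $u_+$ and $u_-$ lie in $[0,\bar vx]$ and differ by at most $\bar v(x-x_0)$. As $\psi$ is increasing and convex on $[0,\infty)$, it follows that $|\psi(u_+)-\psi(u_-)|\le\Delta(\bar v)$. The power series of $\Delta$ has nonnegative coefficients, so $2\Delta(\bar v)\le\Delta(v_1)+\Delta(v_2)$. Therefore
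\[
0=\ip{S(B)}{B}\le-(1-|\alpha|)\{\Delta(v_1)+\Delta(v_2)\},
\]
which forces $x=x_0$ and $B=B_0$. In both cases, then, $\K B=0$.

\emph{Step 3: the form of $S(B)$.} Now $QB=B$, and \eqref{eq:Spois} gives $S(B)=aB_0-bB$ with
\begin{align*}
a&=e^{x_0/2}\bigl\{1+v_2e^{\tau^2x_0/2}-\alpha e^{\tau^2\|B_0-B/2\|^2/2}-\alpha e^{\tau^2x/8}\bigr\},\\
b&=e^{x/2}\bigl\{1+v_2e^{\tau^2x/2}-\alpha(2+\tau^2/2)e^{\tau^2x/8}\bigr\}+\tfrac12\alpha\tau^2e^{x_0/2+\tau^2x/8}.
\end{align*}
If $\alpha<0$, then $a>0$. If $\alpha>0$, then $b>0$, because $1+v_2e^{\tau^2x/2}\ge(2+\tau^2)e^{\tau^2x/4}$. In that case $a=0$ would give $0=\ip{S(B)}{B}=-bx$, and so $B=0$. But $a>0$ at $B=0$.
\end{proof}

Regard an array $T$ as the multilinear form $T(u)=\ip{T}{u_1\circ\cdots\circ u_D}$, and let $T_d(u)\in\R^{p_d}$ be its gradient in $u_d$. Let $\mathcal S$ be the product of the $D$ unit spheres. Call $T$ \emph{singular} if there is a $u\in\mathcal S$ with $T_d(u)=0$ for all $d$. The singular arrays form a closed set.

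\begin{lemma}\label{lem:arrays}
Almost every array is nonsingular. For $\K$ as in \eqref{eq:freq}, almost every element of $\ker\K$ is nonsingular, and no nonzero element of $\ker\K$ is a limit of arrays of rank less than $k$.
\end{lemma}

\begin{proof}
Suppose a linear space $\mathcal L$ of arrays contains, for each $u\in\mathcal S$, an array that does not vanish at $u$. Then $(T,u)\mapsto T(u)$ is a submersion on $\mathcal L\times\mathcal S$. By (T4), zero is a regular value of $u\mapsto T(u)$ for almost all $T\in\mathcal L$, and such a $T$ is nonsingular. The whole space has this property. So does $\ker\K$, because the form
\[
(y_1,\dots,y_D)\mapsto\mathrm{Re}\Bigl(\prod_{d\le k}u_d^*y_d\Bigr)\prod_{d>k}u_d\tp y_d
\]
is invariant under all $e^{s\K}$ and equals one at $u$.

Let $\K B=0$ and $B(u)\ne0$. For any array $T$ and $z\in\mathbb C^k$, put
\[
F_T(z)=T(z_1u_1,\dots,z_ku_k,u_{k+1},\dots,u_D).
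\]
This is a combination of the $2^k$ monomials that contain one of $z_d,\bar z_d$ for each $d$. The only ones invariant under the rotations generated by \eqref{eq:freq} are $z_1\cdots z_k$ and its conjugate. So $F_B(z)=\mathrm{Re}(\gamma z_1\cdots z_k)$ with $\gamma\ne0$.

Suppose $T$ is a sum of $k-1$ rank one terms. For each $d<k$, choose $|z_d|=1$ so that $z_du_d$ is orthogonal, in $\R^{p_d}$, to the $d$th factor of the $d$th term. Then $F_T(z_1,\dots,z_{k-1},\cdot)$ vanishes identically. By compactness, the existence of such $z_1,\dots,z_{k-1}$ passes to limits of these arrays. It fails for $B$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
Part (a) is Lemma~\ref{lem:field} with $T=S_n$. In part (b), Lemma~\ref{lem:generic} shows that each proper root has rank $R$, and therefore determines $P$. So the proper roots in the ball correspond one to one with the zeros of $V_{S_n}$ on $\mathcal E_R$. These zeros are nondegenerate, hence finite in number. By (T1) and (T3) there are at least $\chi(p,R)$ of them. In the conservative case, (T2) and (T3) give at least $\binom pR$.
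\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:sharp}}
\begin{proof}
Suppose first that $(\mu,W)$ is not conservative, and relabel the visits so that $W_{12}\ne0$. Divide $\{1,\dots,p\}$ into the blocks $\{1,2\},\{3,4\},\dots$, with a final singleton if $p$ is odd. Let $\Sigma$ be a $p\times q$ diagonal matrix with positive entries $s_1,\dots,s_p$ that are equal within blocks and distinct across blocks. Let $\Omega_1$ be block diagonal, equal to $\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$ on each pair and to zero on the singleton. Let $\Omega_2=\diag(\Omega_1,0)$. Then $\K\Sigma=0$. Until the last step we take $B_0=\Sigma$ and $M\ge2\|\Sigma\|$.

\emph{Step 1: a reference field.} Let $T_0(B)=\Sigma-B$. The zeros of $V_{T_0}$ on $\mathcal E_R$ are the pairs $(P,P\Sigma)$ with $(I-P)\Sigma\Sigma\tp P=0$, that is, with $P$ block diagonal. Let $\mathcal I_R$ consist of those zeros for which every block of $P$ is zero or the identity. Counting unions of blocks with $R$ elements gives $|\mathcal I_R|=\chi(p,R)$. Let $\mathcal O_R$ be the compact set of the other zeros, for which some $2\times2$ block of $P$ has rank one. On $\mathcal O_R$ we have $\K B=(\Omega_1P-P\Omega_1)\Sigma\ne0$.

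The zeros in $\mathcal I_R$ are nondegenerate. Indeed $V_{T_0}$ is the gradient of $-\|\Sigma-B\|^2/2$, and
\[
\|\Sigma-B\|^2=\|B-P\Sigma\|^2+\|\Sigma\|^2-\tr(P\Sigma\Sigma\tp).
\]
Use $B-P\Sigma$ as the fiber coordinate. At the coordinate projection onto a set $J$, the second order term of $\tr(P\Sigma\Sigma\tp)$ is $\sum_{i\in J,\,j\notin J}(s_j^2-s_i^2)G_{ji}^2$. This is nondegenerate when $J$ is a union of blocks.

\emph{Step 2: two designs.} In the first design, $X_1=\delta\xi$ with $\xi$ as in Lemma~\ref{lem:twist}, and the other images are zero. Its expected estimating function is
\[
S^{(1)}_\delta(B)=W_{11}\,\delta\,\E\bigl[\{\mu(\delta\ip{\xi}{\Sigma})-\mu(\delta\ip{\xi}{B})\}\,\xi\bigr].
\]
By spherical symmetry this is a linear combination of $\Sigma$ and $B$, so it is orthogonal to $\K B$. As $\delta\to0$, $S_\delta^{(1)}/\{W_{11}\mu'(0)\delta^2\}\to T_0$ in $C^1$ on the ball.

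The second design is that of Lemma~\ref{lem:twist}, with expected estimating function $S^{(2)}$. On the compact sets $\mathcal O_R$, the quantity $\ip{\Sigma}{B}=\tr(P\Sigma\Sigma\tp)$ takes finitely many values, all in $(0,\|\Sigma\|^2)$. The function $\sigma$ is analytic and not constant, so $\sigma'$ has isolated zeros. We can therefore fix $\lambda>0$ so that $\sigma'(b)\ne0$ at all the corresponding values of $b$. At these values $\mu(a)\ne\mu(b)$ as well. By Lemma~\ref{lem:twist} we can then fix $\epsilon>0$ so that $\ip{S^{(2)}(B)}{\K B}\ne0$ on a neighborhood of each $\mathcal O_R$.

\emph{Step 3: mixing.} Draw a subject from the second design with probability $\delta^3$, and from the first otherwise. Then $S=(1-\delta^3)S_\delta^{(1)}+\delta^3S^{(2)}$, so
\[
\ip{S(B)}{\K B}=\delta^3\ip{S^{(2)}(B)}{\K B},\qquad
\frac{S}{W_{11}\mu'(0)\delta^2}\to T_0\ \text{ in }C^1 .
\]
By the first relation and \eqref{eq:two}, $V_S$ has no zero in a neighborhood of $\mathcal O_R$ that does not depend on $\delta$. By the second relation and the implicit function theorem, for small $\delta$ it has exactly one zero near each point of $\mathcal I_R$, and by compactness it has no others. These zeros are interior, nondegenerate and of rank $R$. For small $\delta$, too, the symmetric part of the Jacobian of $S$ is negative definite on the ball, and $\ip{S(B)}{B}<0$ for $2\|\Sigma\|\le\|B\|\le M$. Fix one such $\delta$ for all $R$.

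\emph{Step 4: the sample.} All these properties persist under small $C^1$ perturbations of $S$. They thus survive the addition of a small independent uniform noise to all images, which gives the design a density. The images are bounded, the responses are integrable, and $S_n$ is linear in $W$. By the uniform law of large numbers, $S_n\to S$ in $C^1$ on the ball, in probability. This gives (b), condition (A2) and strong monotonicity. The inward condition on the whole sphere gives a zero $\widehat B$ of $S_n$. Strong monotonicity makes it unique and gives $\|\widehat B-B_0\|\le C\|S_n(B_0)\|=o_p(1)$.

In the conservative case, take all $s_i$ distinct and use only the first design. The zeros of $V_{T_0}$ then correspond to the $\binom pR$ coordinate projections. They are all nondegenerate, and the same argument applies.

\emph{Step 5: general $B_0$.} Write $B_0=F_1\Sigma F_2\tp$ with $F_1$ and $F_2$ invertible. Substitute $B=F_1\tilde BF_2\tp$ and $X=(F_1\tp)^{-1}\tilde XF_2^{-1}$. The linear predictors are unchanged, and $S_n(B)=(F_1\tp)^{-1}\tilde S_n(\tilde B)F_2^{-1}$. This preserves proper roots, strong monotonicity and $\ip{S_n(B)}{B}$. Take $M$ so large that $\|B\|\ge M$ implies $\|\tilde B\|\ge2\|\Sigma\|$. Then apply the construction to $\tilde X$, on a ball that contains all $\tilde B$ with $\|B\|\le M$.
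\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:global}}
\begin{proof}
Let $R$ be odd, and suppose $B$ is a proper root of $S$ for some $\alpha\in\mathcal A$. By \eqref{eq:two} and Lemma~\ref{lem:poisson}, $\Omega_1B=B\Omega_2$ and $aB_0=S(B)+bB$ with $a\ne0$. The column space of $B$ is invariant under the invertible skew matrix $\Omega_1$, so its dimension is even, and $\rank B\le R-1$. Then
\[
p=\rank B_0\le\rank S(B)+\rank B\le(p-R)+(R-1),
\]
a contradiction.

Take $M$ from Lemma~\ref{lem:inward}, which applies because $\tau>0$. With probability tending to one, no root of $S_n$ has $\|B\|\ge M$. The compact set $\{(B,S(B)):\|B\|\le M,\ \alpha\in\mathcal A\}$ misses the closed set of pairs defined by \eqref{eq:proper}, so it is at a positive distance from that set. On the ball, the summands of $S_n$ have an integrable envelope. By the uniform law of large numbers, the corresponding set for $S_n$ also misses it, with probability tending to one. Finally, $S$ is jointly continuous in $B$, $\alpha$, $B_0$ and the covariance, and $M$ is locally uniform. So the argument applies to all nearby models.
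\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:tensor}}
\begin{proof}
(a) For $(u,s)\in\mathcal S\times[-M,M]$, put $B=s\,u_1\circ\cdots\circ u_D$ and $T=S_n(B)$. Consider the vector field
\[
\dot u_d=T_d(u)-T(u)u_d,\qquad \dot s=T(u).
\]
By (A2), $s\dot s=\ip{T}{B}<0$ at $s=\pm M$, so it points inward. The spheres have even dimension, so the manifold has Euler characteristic $2^D$. By (T1) the field has a zero, at which $T_d(u)=0$ for all $d$. If $s\ne0$, then $B$ is a nonzero root. If $s=0$, then $S_n(0)$ is singular. As $S_n(0)$ is a surjective linear function of the images, Lemma~\ref{lem:arrays} excludes this for almost all images.

(b) Choose a nonsingular $B_0\in\ker\K$; almost every choice qualifies, by Lemma~\ref{lem:arrays}. Let $\mathcal C$ be the closed set of pairs $(B,T)$ such that $B$ is a limit of arrays of rank less than $k$, $T$ is singular, and $\ip{T}{B}=\ip{T}{\K B}=0$. Suppose a solution of \eqref{eq:tgee} with $R<k$ has a nonzero term. The equations for the factors of that term say that $S_n(B)$ is singular. With \eqref{eq:two}, this gives $(B,S_n(B))\in\mathcal C$.

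If $(B,S(B))\in\mathcal C$, then $\K B=0$ by Lemma~\ref{lem:poisson}, and so $B=0$ by Lemma~\ref{lem:arrays}. But then $S(B)=aB_0$ with $a\ne0$, which is nonsingular. Hence the graph of $S$ misses $\mathcal C$ for every $\alpha\in\mathcal A$. The second paragraph of the proof of Theorem~\ref{thm:global}, applied to $\mathcal C$, carries this over to $S_n$.
\end{proof}

\end{document}
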